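\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\pf}{\noindent\textbf{Proof: }}

\begin{document}
\title{\bf Universality of Normal Scores in\\ Transformed Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Transformed dimension reduction replaces each predictor by its estimated normal score and then runs a method designed for Gaussian predictors. This recipe has been justified one method at a time, with the number $p$ of predictors fixed. We prove one theorem that covers all affine equivariant methods, for $\log^{14}n\le p\le n/\log^6n$. The scores are estimated from an arbitrarily small fixed fraction of the data. They are compared with the true Gaussian predictors after an arbitrarily small fixed amount of noise is added to both. Every high-probability guarantee for the Gaussian predictors then carries over to the scores. Moreover, the two affine invariant experiments merge in total variation \textit{if and only if} the coefficient of every single predictor tends to zero. In that case error distributions, efficiency constants, and the level and power of tests carry over as well. The margins and the correlation matrix are unknown, and the dependence of the response on the indices is arbitrary.

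\section{Introduction}

Since the work of Koenker and Bassett (1978), the conditional quantiles $Q_\tau(Y|X)$ have been a standard description of how a response $Y$ depends on a $p$-dimensional predictor $X$. When $p$ is large, one first looks for a few linear combinations of $X$ that carry the relevant information. Sliced inverse regression (SIR; Li 1991), sliced average variance estimation (Cook and Weisberg 1991) and directional regression (Li and Wang 2007) do this for the conditional distribution. Christou (2019a) does it for a single quantile. The theory of these methods is most complete for Gaussian predictors.

Wang et al.\ (2014) widened their scope by assuming only that $(g_1(X_1),\dots,g_p(X_p))$ is Gaussian for some unknown increasing functions $g_j$, which they estimated by normal scores. Christou (2019b) used the same device to define and estimate the transformed central quantile subspace. Both papers rest on the premise that an existing linear technique may be run on the estimated scores as if they were the Gaussian predictors. Each analyzes the premise for one estimator and fixed $p$.

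Other results on normal scores are of two kinds. For fixed $p$, Klaassen and Wellner (1997), Hoff et al.\ (2014) and Segers et al.\ (2014) determined the information that ranks carry about a Gaussian correlation matrix. For growing $p$, Liu et al.\ (2009) and Mai et al.\ (2023) bounded the error of the scores and deduced guarantees for particular procedures. Neither kind says whether, in high dimension, a test calibrated for Gaussian predictors keeps its level or an efficient estimator stays efficient. There is reason for doubt. The error in one vector of scores has length at least of order $\sqrt{p/n}$, which is the size of the estimation error itself.

In this paper we answer the question for \textit{all affine equivariant procedures at once}, using held-out scores with a little added noise. Such a procedure sees the predictors only through their hat matrix. We compare the joint law of the hat matrix, the true indices and the responses under the scores with the same law under the Gaussian predictors. Rare events remain rare for every central subspace, and we give a necessary and sufficient condition for the total variation distance to vanish. The condition always fails for fixed $p$ and holds for most subspaces when $p$ is large. The effect is related in spirit to the near linearity of most projections (Hall and Li 1993), but it concerns the whole sample.

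The proof averages a likelihood ratio over rotations and bounds a truncated second moment, a method described by Ingster and Suslina (2003). Averages of this type underlie computational lower bounds for multi-index models; see Damian et al.\ (2025) and, for the use of spherical harmonics, Latourelle-Vigeant and Misiakiewicz (2026). Here the hidden object is an error in all $p$ coordinates, and it has to be hidden from every invariant procedure, whatever its running time.

Section 2 sets up the model, and Section 3 states the theorem. Section 4 gives three applications, and Section 5 discusses the limits of the result. The assumptions and the main proofs are in the appendices.

\section{The Transformed Central Subspace and Its Oracle}

Let $G=g(X)=(g_1(X_1),\dots,g_p(X_p))^\top$, where the $g_j$ are strictly increasing. As in Wang et al.\ (2014) and Christou (2019b), assume that
\begin{equation}\label{model}
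G\sim N(0,\Sigma),\qquad Y\indep X\mid S,\qquad S=\Gamma^\top G,
\end{equation}
where $\Sigma$ is a correlation matrix and $\Gamma$ is $p\times d$, with $\Gamma^\top\Sigma\Gamma=I_d$. One may take the columns of $\Gamma$ to span the \textit{transformed central subspace}, which contains the transformed $\tau$th central quantile subspace for every $\tau$. Nothing is assumed about the law of $Y$ given $S$.

Fix $\sigma>0$. The \textit{oracle predictor} is $U^*=G+\sigma\xi$, where $\xi\sim N(0,I_p)$ is independent of $(X,Y)$. It follows a linear dimension reduction model with Gaussian predictors:
\begin{equation}\label{oracle}
Y\indep U^*\mid\Gamma_\sigma^\top U^*,\qquad \Gamma_\sigma=(\Sigma+\sigma^2I)^{-1}\Sigma\Gamma .
\end{equation}
The original basis is $\Gamma=\Gamma_\sigma+\sigma^2\Sigma^{-1}\Gamma_\sigma$. The largest coefficient of a single predictor is measured by
\[
\lambda_n=\max_{j\le p}|(\Gamma_\sigma)_j|,
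\]
where $(\Gamma_\sigma)_j$ is the $j$th row. All parameters may vary with $n$, subject to Appendix A.

For an $n\times p$ data matrix $\UU$, let $\UU_c$ be its column-centered version and let
\[
H(\UU)=\UU_c(\UU_c^\top\UU_c)^{-1}\UU_c^\top
\]
be its \textit{hat matrix}. Write $\mathbb S$ and $\mathbb Y$ for the arrays of the $n$ indices and responses. An estimator $\widehat B$ of a subspace is \textit{affine equivariant} if replacing $\UU$ by $\UU A+\mathbf 1b^\top$, with $A$ invertible, replaces the span of $\widehat B$ by that of $A^{-1}\widehat B$. Two data matrices have the same hat matrix exactly when they are related in this way. Hence the span of the fitted predictors $\UU_c\widehat B$ is a function of $H(\UU)$ and $\mathbb Y$, and so is every affine invariant statistic. The methods named in Section 1 are of this type when they are run on standardized predictors.

\section{Universality of Normal Scores}

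The following algorithm differs from the usual recipe in two ways. The margins are estimated from held-out predictors, and noise is added to the scores.

\noindent\hrulefill

\noindent\textbf{Algorithm 1:} Let $\{Y_i,X_i\}_{i=1}^n$ be i.i.d., and let $X_1',\dots,X_N'$ be an independent \textit{reference sample} of predictors.
\begin{enumerate}
\item For $j=1,\dots,p$, set
$\widehat g_j(t)=\Phi^{-1}\big\{(1+\#\{i:X_{ij}'\le t\})/(N+2)\big\}$.
\item For $i=1,\dots,n$, set $U_i=\widehat g(X_i)+\sigma\xi_i$, with independent $\xi_i\sim N(0,I_p)$.
\item Apply any affine equivariant procedure to $\{Y_i,U_i\}_{i=1}^n$.
\end{enumerate}
\noindent\hrulefill

Part of the error in $\widehat g_j$ is a change of scale, which an equivariant procedure simply follows. Let $D$ be the diagonal matrix with entries $E\{\widehat g_j(X_j)G_j\}$, computed with the reference sample fixed. The target in the scale of the scores is
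\[
\Gamma_D=(D\Sigma D+\sigma^2I)^{-1}D\Sigma\Gamma .
\]
The outcome of Step 3 and its position relative to the truth are determined by the first of the two arrays
\[
\mathcal O=\big(H(\UU),\,\UU_c\Gamma_D,\,\mathbb S,\,\mathbb Y\big),\qquad
\mathcal O^*=\big(H(\UU^*),\,\UU^*_c\Gamma_\sigma,\,\mathbb S,\,\mathbb Y\big).
\]
The second is its counterpart for $n$ oracle observations.

\begin{thm}\label{main}
Suppose that Assumptions A1--A3 of Appendix A hold. Then $|\Gamma_D-\Gamma_\sigma|=O_p(\log n/\sqrt n)=o_p(\sqrt{p/n})$, and the following statements are true.
\begin{enumerate}
\item[(a)] If the sets $A_n$ satisfy $\Pr(\mathcal O^*\in A_n)=o(\log^{-k}n)$ for every $k$, then $\Pr(\mathcal O\in A_n)\to0$.
\item[(b)] We have
\[
\sup_A\big|\Pr(\mathcal O\in A)-\Pr(\mathcal O^*\in A)\big|\to0
\qquad\text{if and only if}\qquad \lambda_n\to0 .
\]
\end{enumerate}
\end{thm}

\pf See Appendix B.2.

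\begin{rmk}\rm
For a uniformly distributed subspace, $\lambda_n=O_p(\sqrt{\log p/p})$, so the condition in (b) is the typical case. Sparse models, such as those simulated by Christou (2019b), are covered by (a).
\end{rmk}

\begin{rmk}\rm
Both $\sigma$ and $N/n$ may be arbitrarily small constants. The theorem holds along every sequence of models, so a diagonal argument lets both tend to zero, sufficiently slowly, in the positive statements.
\end{rmk}

\begin{rmk}\rm
The data matrices themselves are far apart. If $\Sigma=I$, their columns are i.i.d., and the calculation in Step 5 of Appendix B.2 shows that the sample skewness of a column has a larger asymptotic variance for $\UU$ than for $\UU^*$. The total variation distance between $\UU$ and $\UU^*$ therefore tends to one. Some randomization is also indispensable, since for $\sigma=0$ the matrix $H(\UU)$ takes finitely many values.
\end{rmk}

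\section{Applications}

Assume A1--A3 throughout this section.

\medskip
\noindent\textbf{Example 1 (estimation):} Let $\widehat B$ be an equivariant estimator of a subspace of the central subspace of model (\ref{oracle}), for instance its $\tau$th central quantile subspace. This subspace has a basis $\Gamma_\sigma A_\tau$. Measure the error by the canonical angles between $\UU_c^*\widehat B$ and $\UU_c^*\Gamma_\sigma A_\tau$ for the oracle, and between $\UU_c\widehat B$ and $\UU_c\Gamma_DA_\tau$ for the scores. By (a), an error bound that holds for the oracle with probability $1-O(n^{-c})$ holds for the scores with probability tending to one. If $\lambda_n\to0$, the errors have the same limit law under any centering and scaling. The estimator need not be smooth or computable in polynomial time.

\medskip
\noindent\textbf{Example 2 (testing the dimension):} Form any number $J\le n-p$ of slices of the response. The SIR eigenvalues are the squared canonical correlations between the predictors and the slice indicators. In model (\ref{oracle}), $p-d$ linear combinations of $U^*$ are independent of $Y$. By the Courant--Fischer formula, the $(d+1)$th eigenvalue is at most the largest one computed from these combinations. The latter has the null law of Roy's largest root, which depends only on $n$, $p-d$ and $J$. By (b), if $\lambda_n\to0$, rejecting dimension $d$ above the upper $\alpha$ point of that law has asymptotic level at most $\alpha$ for the scores.

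\medskip
\noindent\textbf{Example 3 (procedures that are not equivariant):} Many algorithms, such as that of Damian et al.\ (2025), are designed for $N(0,I_p)$ predictors. Put $\Omega=\Cov(\Gamma_\sigma^\top U^*)$. The \textit{isotropic form} of (\ref{oracle}) has a uniformly distributed orthonormal $p\times d$ matrix $\Theta$, predictors $Z_i\sim N(0,I_p)$, indices $S_i\sim N(\Omega^{1/2}\Theta^\top Z_i,\,I-\Omega)$, and $Y_i$ drawn given $S_i$.

\begin{cor}
Let $\lambda_n\to0$ and $p^2/n\to0$. One can compute in polynomial time a random affine image $\mathbb Z$ of $\UU$ with the following property. Let $\mathbb Z_cB=\UU_c\Gamma_D\Omega^{-1/2}$ and $\Theta=B(B^\top B)^{-1/2}$. Every statement about $(\mathbb Z,\Theta,\mathbb Y)$ whose probability tends to one in the isotropic model also has probability tending to one here.
\end{cor}

\pf Let $\mathbb B$ be a uniformly random orthonormal basis of the range of $H(\UU)$. Independently draw $W\sim\text{Wishart}_p(n-1,I)$ and $\bar z\sim N(0,I/n)$, and set $\mathbb Z=\mathbb BW^{1/2}+\mathbf 1\bar z^\top$. By Theorem \ref{main}(b), we may replace the scores by the oracle. Then $\mathbb Z$ has i.i.d.\ standard normal entries, and $B=W^{-1/2}\Theta_0W_0^{1/2}$. Here $\Theta_0$ is a uniform frame, $W_0\sim\text{Wishart}_d(n-1,I)$, and $\mathbb Z,\Theta_0,W_0$ are independent.

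Given $\mathbb Z$, the matrix $\Theta$ is a uniform orthonormal basis of the span of $d$ independent $N(0,nW^{-1})$ vectors. Since $|W/n-I|=O_p(p/\sqrt n)$, its law is within $o_p(1)$ of the uniform law in total variation. Further, $(\Theta_0^\top W^{-1}\Theta_0)^{-1}\sim\text{Wishart}_d(n-1-p+d,I)$, so $B^\top B=I+O_p(n^{-1/2})$. It follows that $|\UU^*\Gamma_\sigma\Omega^{-1/2}-\mathbb Z\Theta|=O_p(1)$. Thus the conditional law of $\mathbb S$ is the nondegenerate Gaussian law of the isotropic model, shifted by an array of norm $O_p(1)$. Such a shift preserves contiguity. \hfill$\square$

\section{Discussion}

For affine equivariant procedures, not knowing the marginal transformations costs nothing asymptotically when no predictor dominates. When one does, the loss can be detected, but high-probability guarantees survive.

The result has three limits. First, the oracle receives the same noise as the scores. This changes the central subspace only by the linear map in (\ref{oracle}), but it smooths the link, so a smaller quantile subspace need not be preserved exactly. Second, we have not treated scores computed from the analyzed observations themselves, or the case where $p$ is proportional to $n$. Third, the powers of $\log n$ in A3 are not optimized, and the proof gives only a slow rate of convergence.

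\appendix
\section{Notation and Assumptions}

\noindent\underline{\textbf{Notation}}
\begin{enumerate}
\item[N1] We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_q$ for $L^q$ norms, and $\|\cdot\|=\|\cdot\|_2$. The symbol $E$ keeps the reference sample fixed, $\EE$ averages over it as well, and $E_O$ averages over a Haar distributed $O\in SO(p-d)$. Constants $c,C>0$ depend only on $K,d,\sigma$ and may change from line to line.
\item[N2] Let $h_m$ be the orthonormal Hermite polynomials. Write $\widehat g_j(X_j)=G_j+\Delta_j$, with
\[
\Delta_j=\sum_{m\ge0}c_{jm}h_m(G_j),\qquad \delta_j=\sum_{m\ge2}c_{jm}h_m(G_j).
\]
Then $D_{jj}=1+c_{j1}$ and $\widehat g(X)=a+DG+\delta$, where $a_j=c_{j0}$. The $c_{jm}$ are functions of the values $G'_{ij}=g_j(X'_{ij})$, $i\le N$.
\item[N3] Put $\epsilon=C_0\log n/\sqrt n$, with $C_0$ large, and $\omega^2=p/(n\log n)$.
\end{enumerate}

\noindent\underline{\textbf{Assumptions}}
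\begin{enumerate}
\item[A1] Model (\ref{model}) holds, and $d\ge1$, $\sigma>0$ and $K\ge1$ are fixed.
\item[A2] The eigenvalues of $\Sigma$ lie in $[1/K,K]$.
\item[A3] $1/K\le N/n\le K$, and $\log^{14}n\le p\le n/\log^6n$.
\end{enumerate}

\noindent\underline{\textbf{Known results}}
\begin{enumerate}
\item[F1] For nonnegative $\phi_j$, we have $E\prod_j\phi_j(G_j)\le\prod_j\{E\phi_j(G_j)^K\}^{1/K}$ (Chen et al.\ 2015, Theorem 1).
\item[F2] The entrywise powers of $\Sigma$ have eigenvalues in $[1/K,K]$, by Schur's product theorem. Expanding in Hermite polynomials gives $\Var(\sum_j\phi_j)\le K\sum_j\Var\phi_j$ whenever $\phi_j$ is a function of the $j$th column of a matrix with i.i.d.\ $N(0,\Sigma)$ rows.
\item[F3] A polynomial $\phi$ of degree $k$ in standard normal variables satisfies $\|\nabla^m\phi\|^2\le\frac{k!}{(k-m)!}\|\phi\|^2$ and $\|\phi\|_q\le(q-1)^{k/2}\|\phi\|$ for $q\ge2$. Let $s,t,s',t'$ be centered and jointly Gaussian, with $t,t'$ standard and $Est=Es't'=0$. Wick's formula gives
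\[
E\{sh_m(t)s'h_m(t')\}=E(ss')\{E(tt')\}^m+m\,E(st')E(ts')\{E(tt')\}^{m-1},
\]
and terms with different $m$ are orthogonal. See Janson (1997).
\item[F4] For smooth $f$ on $SO(p-d)$ and $q\ge2$, we have $\|f-E_Of\|_q\le C\sqrt{q/p}\,\|\nabla f\|_q$. This follows from the logarithmic Sobolev inequality for Haar measure (Meckes 2019, Chapter 5) by the moment bound of Aida and Stroock (1994).
\end{enumerate}

\section{Proof of Main Results}

\subsection{Some Lemmas}

\begin{lemma}\label{scores}
(a) We have $\EE\delta_j^2\le C\log\log n/n$, $\EE c_{jm}^2\le C(m+1)/n$ and $\EE c_{j2}=0$. For fixed $m$,
\begin{equation}\label{linear}
\EE\Big|\sqrt N\,c_{jm}+\frac1{\sqrt{N(m+1)}}\sum_{i=1}^Nh_{m+1}(G'_{ij})\Big|\to0,
\end{equation}
and in particular $\sqrt n\,\EE c_{jm}\to0$.

(b) With probability tending to one, the reference sample satisfies
\begin{gather}
\max_j\|\Delta_j\|\le\epsilon,\qquad E|\delta|^2\le\frac{p\sqrt{\log n}}n,\qquad
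E\big(e^{c|\delta|^2}-1-c|\delta|^2\big)\le\omega^2,\label{good1}\\
E|\Gamma_\sigma^\top\delta|^4\le\frac C{n\sqrt{\log n}},\qquad
\Pr(|\Gamma_\sigma^\top\delta|>1)\le\frac1{n\log^3n}.\label{good2}
\end{gather}
\end{lemma}

\pf Let $r$ be the rank of $G_j$ among itself and the reference values, and let $r'=N+2-r$. The rank is uniform on $\{1,\dots,N+1\}$. Given $r$, we can write $\Phi(G_j)=A/(A+B)$, where $A$ and $B$ are independent gamma variables with shapes $r$ and $r'$. By symmetry, assume $r\le r'$. Put $b_r=1+\log(r'/r)$ and $\Lambda=\log(A/r)-\log(B/r')$. Thus $\Lambda$ is the difference between the logits of $\Phi(G_j)$ and $r/(N+2)$. The moments of the gamma law give $\EE(e^{c\sqrt r|\Lambda|}\mid r)\le C$.

By Mills' ratio, the map $t\mapsto\Phi^{-1}\{e^t/(1+e^t)\}$ has derivative at most $C(1+|t|)^{-1/2}$, and $1+\widehat g_j^{\,2}\ge cb_r$. Therefore
\[
|\Delta_j|\le C|\Lambda|/\sqrt{b_r},\qquad \Delta_j^2\le C|\Lambda|,\qquad (1+G_j^2)^{-1}\le C(1+\Delta_j^2)/b_r .
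\]
Also $\log n\le Crb_r$. Averaging $1/(rb_r)$, $1/(rb_r)^2$ and $1/(rb_r^2)$ over $r$, we obtain
\begin{equation}\label{three}
\EE\Delta_j^2e^{c\sqrt{\log n}|\Delta_j|}\le\frac{C\log\log n}n,\qquad
\EE\Delta_j^4e^{c\Delta_j^2}\le\frac C{n\log^2n},\qquad
\EE\frac{\Delta_j^2}{1+G_j^2}\le\frac Cn .
\end{equation}

(a) The first bound follows from $\|\delta_j\|\le\|\Delta_j\|$. The second follows from (\ref{three}) and Cauchy--Schwarz, as $E(1+G_j^2)h_m(G_j)^2=2m+2$. Reflecting the reference sample changes the sign of $c_{j2}$. On each interval $[-M,M]$ we have $\Delta_j=(\widehat F_j-\Phi)/\Phi'+O_p(1/N)$ uniformly, where $\widehat F_j$ is the empirical distribution function of the $G'_{ij}$. The contribution of $|G_j|>M$ to $\sqrt Nc_{jm}$ has second moment at most $CE\{(1+G_j^2)h_m^2;|G_j|>M\}$, and the same holds for the linear term. Letting $M\to\infty$ and integrating by parts gives (\ref{linear}) in probability. Boundedness in $L^2$ gives it in mean.

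(b) Write $u=\Phi(G_j)$ and $\bar u=\min(u,1-u)$. Use Bernstein's inequality at the points $u=i/N$ and monotonicity between them. With probability tending to one, for all $j$ and all $u$ with $\bar u\ge C\log n/N$,
\[
|\Phi(\widehat g_j)-u|\le C'\sqrt{\bar u\log n/N}\le\bar u/2 .
\]
For these $u$ we get $\Delta_j^2\le C\log n/(N\bar u)$. For the others, $\Delta_j^2\le C\log n+2G_j^2$. Integrating over $u$ proves the first bound in (\ref{good1}). The second follows from Markov's inequality.

Since $|G_j|\le|\Delta_j|+C\sqrt{\log n}$, the first bound implies
\begin{equation}\label{pointwise}
|\delta_j|\le\max\big(3|\Delta_j|,\,C\epsilon\sqrt{\log n}\big).
\end{equation}
By F1, $\log Ee^{c|\delta|^2}\le cE|\delta|^2+C\sum_jE\delta_j^4e^{cK\delta_j^2}$. For small $c$ the sum is $O_p\{p/(n\log^2n)\}$, by (\ref{three}) and (\ref{pointwise}). As $(E|\delta|^2)^2=o(\omega^2)$, the third bound follows.

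Finally, let $\theta$ be a column of $\Gamma_\sigma$ and let $s=c\sqrt{\log n}$ with $c$ small. As $E\delta_j=0$, F1 gives
\[
E\cosh(s\theta^\top\delta)\le\exp\Big(Cs^2\sum_j\theta_j^2E\delta_j^2e^{Cs|\delta_j|}\Big).
\]
Split each expectation according to whether $s|\delta_j|\le1$. By (\ref{three}) and (\ref{pointwise}), the sum is $O_p(\log\log n/n)$. Thus $E\cosh(s\theta^\top\delta)-1\le Cs^2\sqrt{\log n}/n$ with probability tending to one. The inequality $\cosh t-1\ge t^4/24$ and Markov's inequality give (\ref{good2}). \hfill$\square$

\medskip
For the remaining lemmas, fix a reference sample satisfying (\ref{good1}) and (\ref{good2}). Then $\|D-I\|_{\rm op}\le\epsilon$, $|\Gamma_D-\Gamma_\sigma|\le C\epsilon$, and
\begin{equation}\label{moments}
\big\||\delta|^m\big\|\le C^m\sqrt{m!}\,\omega\qquad(m\ge2).
\end{equation}

\noindent\textit{Coordinates.} Put $U^D=DG+\sigma\xi$, so that $U=a+U^D+\delta$. The matrix
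\[
\Omega_D=\Cov(\Gamma_D^\top U^D)=\Gamma^\top\Sigma(\Sigma+\sigma^2D^{-2})^{-1}\Sigma\Gamma
\]
also equals $\Cov(\Gamma_D^\top U^D,S)$, and its eigenvalues lie in $[c,1-c]$. Choose a $p\times(p-d)$ matrix $M_D$ with $M_D^\top\Cov(U^D)M_D=I$ and $M_D^\top D\Sigma\Gamma=0$. We can arrange that $\|M_D-M_I\|_{\rm op}\le C\epsilon$, where $M_I$ is a nonrandom choice for $D=I$. Define
\[
z=M_D^\top U^D,\qquad w=(\Omega_D-\Omega_D^2)^{-1/2}(\Gamma_D^\top U^D-\Omega_DS),\qquad y=(z,w),\qquad x=(y,S).
\]
The vector $x$ has the standard normal law $\mathsf Q$ on $\mathbb R^{p+d}$. We have $y=A_DU^D-B_DS$, where the singular values of $A_D$ lie in $[c,C]$. Computing $x$ from $U-a$ instead of $U^D$ shifts $y$ by $A_D\delta$. Let $O\in SO(p-d)$ act on $z$ and fix $(w,S)$. The array $\mathcal O$ is unchanged when the same rotation is applied to all $n$ observations.

\medskip
\noindent\textit{Truncation.} Let $\bar\delta=\delta$ if $|\delta|^2\le C_1\log n$ and $|\Gamma_\sigma^\top\delta|\le1$, and let $\bar\delta=0$ otherwise. For large $C_1$, (\ref{good1}) and (\ref{good2}) give
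\begin{equation}\label{trunc}
\Pr(\bar\delta\ne\delta)=o(1/n),\qquad E|\bar\delta-\delta|^2=o(1/n).
\end{equation}
We may therefore generate the data with $\bar\delta$ in place of $\delta$. Put $u=\bar\delta/\sigma$. The resulting law $\mathsf P$ of one observation has the density
\[
L=E(\mathcal L\mid x),\qquad \mathcal L=\exp(\xi^\top u-|u|^2/2),
\]
with respect to $\mathsf Q$. Let $\mathcal J=\{j:|(\Gamma_\sigma)_j|>c_0\}$ for a small constant $c_0$. This set has at most $C$ elements. Decompose
\[
L=1+F+R,\qquad F=\sigma^{-1}\sum_{j\notin\mathcal J}E(\xi_j\delta_j\mid x).
\]

\noindent\textit{Harmonics.} Let $\Pi_\ell$ be the orthogonal projection of $L^2(\mathsf Q)$ onto the closed span of the functions $V(z)\chi(|z|,w,S)$, where $V$ is a homogeneous harmonic polynomial of degree $\ell$. These projections commute with rotations and sum to the identity, and $\Pi_0$ is the average over rotations.

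The next lemma compares a Haar matrix with a Gaussian matrix through the polar decomposition, a device from Marcus and Pisier (1981).

\begin{lemma}\label{rotation}
Let $\phi$ and $\psi$ be in the range of $\Pi_\ell$, where $\ell\ge1$, and let $t\ge2\ell$. With probability at least $1-e^{-t}$ over $O$,
\[
|\langle\phi,\psi\circ O\rangle|\le(Ct/p)^{\ell/2}\|\phi\|\|\psi\| .
\]
\end{lemma}

\pf We show that the $L^q$ norm of the left side is at most $(Cq\ell/p)^{\ell/2}\|\phi\|\|\psi\|$ for $q\ge2$. Markov's inequality with $q=t/\ell$ then gives the claim. Expand $\phi$ and $\psi$ in an orthogonal basis of functions $\chi$. By Minkowski's and the Cauchy--Schwarz inequalities, it suffices to treat $\langle A,O^{\otimes\ell}B\rangle$ for traceless symmetric unit tensors $A$ and $B$. At the cost of a factor 2, let $O$ be Haar distributed on the full orthogonal group in dimension $p'=p-d$.

Write a standard Gaussian $p'\times p'$ matrix as $Z=OP$, where $P=(Z^\top Z)^{1/2}$ is independent of $O$. The operator $EP^{\otimes\ell}$ preserves symmetric tensors and commutes with the orthogonal group. It therefore acts on the traceless ones as a scalar $\kappa_\ell$. Evaluate it on $v^{\otimes\ell}$, where $v$ is a complex unit vector with $v^\top v=0$. Jensen's inequality gives
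\[
\kappa_\ell=E(\bar v^\top Pv)^\ell\ge(E\tr P/p')^\ell\ge(p'/3)^{\ell/2}.
\]
The last step is H\"older's inequality, with $E\tr P^2=p'^2$ and $E\tr P^4\le3p'^3$. Conditioning on $O$ and using F3, we get
\[
\kappa_\ell\|\langle A,O^{\otimes\ell}B\rangle\|_q\le\|\langle A,Z^{\otimes\ell}B\rangle\|_q\le q^{\ell/2}\sqrt{\ell!}.
\]
Here $\langle A,Z^{\otimes\ell}B\rangle$ is a homogeneous harmonic polynomial in $Z$, with $L^2$ norm $\sqrt{\ell!}$. \hfill$\square$

\begin{lemma}\label{first}
Let $f(O)=\langle F,F\circ O\rangle$.
\begin{enumerate}
\item[(a)] For $q\ge2$, we have $\|f-E_Of\|_q\le Cq\epsilon^2\sqrt{\log p/p}$. Consequently,
\[
E_Oe^{2n(f-E_Of)}\to1\qquad\text{and}\qquad\|\Pi_1F\|^2\le C\epsilon^2\sqrt{p\log p}.
\]
\item[(b)] As a function of the reference sample, $nE_Of=n\|\Pi_0F\|^2=O_p(\lambda_n)+o_p(1)$.
\end{enumerate}
\end{lemma}

\pf Put $r_j=\Cov(x,G_j)$ and $t_j=\Cov(x,\xi_j)$. The matrices with these columns have bounded operator norms. Let $r_j^\circ$ and $t_j^\circ$ be the $(w,S)$ parts, and let $\mu_j=|r_j^\circ|+|t_j^\circ|$. Then
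\[
\sum_j\mu_j^2\le C,\qquad |t_j^\circ|\le C|(\Gamma_D)_j| .
\]
We have $\Var(\xi_j|x)\ge\Var(\xi_j|U^D)-|t_j^\circ|^2$, and $\Var(\xi_j|U^D)\ge c$. Since $D_{jj}^2\Var(G_j|x)=\sigma^2\Var(\xi_j|x)$, a small $c_0$ ensures that $|r_j|\le\rho_0<1$ for $j\notin\mathcal J$. All sums below are over such indices.

Write $\psi_{jm}=E\{\xi_jh_m(G_j)\mid x\}$, so that $\sigma F=\sum_{m\ge2}\sum_jc_{jm}\psi_{jm}$. By F3,
\begin{equation}\label{wick}
\langle\psi_{jm}\circ O,\psi_{lm}\rangle=\beta_{jl}\alpha_{jl}^m+m\gamma_{jl}\gamma'_{jl}\alpha_{jl}^{m-1},
\end{equation}
where $\alpha_{jl}=r_j^\top Or_l$, $\beta_{jl}=t_j^\top Ot_l$, $\gamma_{jl}=t_j^\top Or_l$ and $\gamma'_{jl}=r_j^\top Ot_l$. Each of these four numbers has absolute value at most $\nu_{jl}=\mu_j\mu_l+\zeta_{jl}$, where $\zeta_{jl}$ is the largest absolute contribution of the $z$ parts. We have $\sum_{j,l}\zeta_{jl}^2\le Cp$, and $\|\zeta_{jl}\|_q\le C\sqrt{q/p}$ by F4.

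(a) Recall that $m\ge2$, $|\alpha_{jl}|\le\rho_0$ and $\sum_m|c_{jm}c_{lm}|\le\epsilon^2$. The partial derivative of $f$ in any of the four numbers at $(j,l)$ is therefore at most $C\epsilon^2\nu_{jl}^2$ in absolute value. The four matrices are $C$-Lipschitz functions of $O$ in the Frobenius norm. Hence
\[
|\nabla f|\le C\epsilon^2\Big(\sum_{j,l}\nu_{jl}^4\Big)^{1/2}\le C\epsilon^2\Big(1+\sqrt p\,\max_{j,l}\zeta_{jl}\Big).
\]
The right side has $L^q$ norm at most $C\epsilon^2\sqrt{q\log p}$, so F4 gives the moment bound. As $n\epsilon^2\sqrt{\log p/p}\to0$, the exponential moment tends to one.

The functions $\langle\Pi_\ell F,\Pi_\ell F\circ O\rangle$ are orthogonal in $L^2(dO)$, by Schur's orthogonality relations. The one with $\ell=1$ equals $\tr(AO)$, for a positive semidefinite $A$ with trace $\|\Pi_1F\|^2$. Its norm is $|A|/\sqrt{p-d}\ge\tr A/p$. This proves the last claim in (a).

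(b) Let $\psi^0_{jm}$ be the nonrandom function obtained for $D=I$. Under the Hermite isometry, $\psi_{jm}$ corresponds to the symmetrization of $\sqrt{m+1}\,t_j\otimes r_j^{\otimes m}$. Schur's product theorem shows that
\[
\Big|\sum_jb_j\,v_j\otimes T_j\Big|\le|b|\;\|(v_1,v_2,\dots)\|_{\rm op}\max_j|T_j|
\]
for numbers $b_j$, vectors $v_j$ and tensors $T_j$. Replacing $D$ by $I$ changes each $r_j$ and $t_j$ by at most $C\epsilon$. Changing one factor at a time gives
\[
\Big\|\sum_{m,j}c_{jm}(\psi_{jm}-\psi^0_{jm})\Big\|^2\le C\epsilon^2\sum_{m,j}m^3\rho_0^{2m}c_{jm}^2\le Cp\epsilon^4=o(1/n).
\]
For $D=I$ we have $|\beta_{jj}|,|\gamma_{jj}|\le C\lambda_n+\zeta_{jj}$. Averaging (\ref{wick}) over $O$ yields
\begin{align*}
\|\Pi_0\psi^0_{jm}\|^2&\le Cm\rho_0^mE_O\{(\lambda_n+\zeta_{jj})\nu_{jj}^2\}&&(m\ge2),\\
\|\Pi_0\psi^0_{jm}\|^2&\le Cm\rho_0^mE_O\nu_{jj}^4&&(m\ge3).
\end{align*}
Note that $\sum_j(E_O\nu_{jj}^4)^{1/2}\le C\sum_j(\mu_j^4+1/p)\le C$. Split each $c_{jm}$ into its mean and a centered part. Use F2 and the first bound for the centered parts. Use $\EE c_{j2}=0$, the triangle inequality and the second bound for the means. With Lemma \ref{scores}(a), this gives
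\[
n\,\EE\Big\|\Pi_0\sum_{m,j}c_{jm}\psi^0_{jm}\Big\|^2\le C(\lambda_n+p^{-1/2})+C\sum_{m\ge3}m\rho_0^m\,n(\EE c_{1m})^2 .
\]
The last sum tends to zero by dominated convergence. \hfill$\square$

\medskip
The norm of $R$ need not be small, because the scores are inaccurate in the extreme tails. Its harmonic components can still be controlled one at a time.

\begin{lemma}\label{remainder}
For $k_0=\lceil C_2\log n\rceil$ with $C_2$ large,
\begin{gather*}
\|\Pi_0R\|^2\le C\sum_{j\in\mathcal J}\|\delta_j\|^2+o(1/n),\qquad \|\Pi_1R\|\le C\epsilon\sqrt{\log n},\\
\|\Pi_\ell R\|\le C^\ell\omega\quad(2\le\ell\le k_0),\qquad
\sum_{\ell>k_0}\big(\|\Pi_\ell R\|^2+\|\Pi_\ell F\|^2\big)\le n^{-2}.
\end{gather*}
\end{lemma}

\pf Let $\bar R=L-1-E(\xi^\top u\mid x)$. By (\ref{trunc}),
\[
\|R-\bar R\|^2\le C\sum_{j\in\mathcal J}\|\delta_j\|^2+o(1/n)\le C\epsilon^2 .
\]
As $\epsilon\sqrt{\log n}\le\omega$, it suffices to prove the first three bounds for $\bar R$, without the sum over $\mathcal J$.

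\textit{Step 1: smoothing.} The noise $\sigma A_D\xi$ has covariance at least $cI$. For a constant $\rho\in(1/2,1)$ we can thus write $y=\rho y_0+\sqrt{1-\rho^2}\,y_1$. Here $y_0$ and $y_1$ are standard normal, $y_0$ is independent of $S$ and jointly Gaussian with $G$, and $y_1$ is independent of $(y_0,G)$. Put $e=A_D\bar\delta/\rho$. If $\phi(y,S)$ has pure Hermite degree $k$ in $y$, then
\begin{equation}\label{taylor}
\langle\bar R,\phi\rangle=\rho^kE\{\phi(y_0+e,S)-\phi(y_0,S)-e^\top\nabla_y\phi(y_0,S)\}.
\end{equation}
Since $|e|\le C\sqrt{\log n}$, Taylor's formula and F3 bound the $L^2$ norm of the integrand by $\exp(C\sqrt{k\log n})\|\phi\|$. In the same way, the inner products of $\phi$ with $F$ and with $E(\xi^\top u|x)$ are at most $C\rho^k\sqrt k\,\|\phi\|$. For large $C_2$, the parts of $\bar R$, $R$ and $F$ of degree above $k_0$ therefore have norm at most $n^{-2}$. This proves the last bound, and from now on $k\le k_0$.

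\textit{Step 2: the change in the invariants.} In the rest of the proof, write $y_0=(z,w)$ and $e=(e_z,e_w)$. The shift by $e$ changes $T=(|z|^2/\sqrt p,\,w)$ by $\iota=(\iota_1,e_w)$, where
\[
\iota_1=(2v^\top\bar\delta+|e_z|^2)/\sqrt p,\qquad v=M_Dz/\rho .
\]
By F2, (\ref{good2}) and the truncation, $\|e_w\|\le C\epsilon$, $|e_w|\le C$ and $E|e_w|^4=o(1/n)$.

Write $v_j=b_jG_j+v_j'$, with $v_j'$ independent of $G_j$ and $|b_j|\le C$. As $EG_j\delta_j=0$, F2 and a split at $G_j^2=C\log n$ give
\[
\Big\|\sum_jb_jG_j\delta_j\Big\|^2\le C\log n\,E|\delta|^2+n^{-2}\le Cp\epsilon^2 .
\]
Put $A=\Cov(v')$ and $B=\Cov(v',G)$. By F3,
\[
\Big\|\sum_jv_j'\delta_j\Big\|^2=\sum_{m\ge2}\sum_{j,l}c_{jm}c_{lm}\big(A_{jl}\Sigma_{jl}^m+mB_{jl}B_{lj}\Sigma_{jl}^{m-1}\big).
\]
Here $A$, $B$ and $\Sigma$ have bounded operator norms, $B_{jj}=0$, and $|\Sigma_{jl}|\le1-1/K$ for $j\ne l$. By Cauchy--Schwarz, the matrices in parentheses have bounded absolute row sums. The sum is thus at most $Cp\epsilon^2$, and with (\ref{moments}) we obtain $\|\iota_1\|\le C\epsilon$.

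Next let $\eta=\log^{-3}n$ and $\delta'_j=\delta_j1\{|\delta_j|\le\eta\}$. Applying F1 to $\exp\{\delta_j'^2/(K\eta^2)\}$ shows that $|\delta'|^2\le2p\epsilon^2+\eta^2\log^2n$, except with probability $e^{-c\log^2n}$. With a similar exceptional probability, $|v|\le C\sqrt p$ and $\max_j|v_j|\le\log n$. On the event $\mathcal A$ where all three bounds hold,
\[
|v^\top\bar\delta|\le|v||\delta'|+\max_j|v_j|\,|\bar\delta|^2/\eta\le C\sqrt p\,\log^{-2}n ,
\]
so $|\iota_1|\le C\log^{-2}n$. Altogether,
\begin{equation}\label{iota}
\|\iota\|\le C\epsilon,\qquad |\iota|1_{\mathcal A}\le C,\qquad \big\||\iota|^21_{\mathcal A}\big\|=o(n^{-1/2}).
\end{equation}
By the bound in Step 1, the event $\mathcal A^c$ contributes at most $n^Ce^{-c\log^2n}\|\phi\|$ to (\ref{taylor}), which is negligible.

\textit{Step 3: polynomial inequalities.} Let $V(z)$ be a homogeneous polynomial of degree $j\le k_0$. Let $\chi(T)$ be a polynomial of degree at most $k\le k_0$ in $y_0$. The length and the direction of $z$ are independent, so
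\[
\|V\chi\|^2=\|V\|^2E(W\chi^2),\qquad W=|z|^{2j}/E|z|^{2j}.
\]
Take $q=k_0+1$. Gaussian concentration of $|z|$ gives $\|W-1\|_q\le Cj\sqrt{q/p}=o(1)$, and F3 gives $\|\chi\|_{2q/(q-1)}\le C\|\chi\|$. By H\"older's inequality,
\[
\|V\chi\|=\{1+o(1)\}\|V\|\|\chi\| .
\]
Since $\nabla_z\chi=2z\,\partial_1\chi/\sqrt p$, this and F3 imply $\|\nabla_T\chi\|\le C\sqrt k\,\|\chi\|$. Let $\chi^*$ be the supremum of $|\chi|+|\nabla_T\chi|+|\nabla_T^2\chi|$ over the ball of radius $C$ around $T$. Expanding in a Taylor series and applying these bounds to each term gives
\begin{equation}\label{envelope}
\|V\chi^*\|\le Ce^{C\sqrt k}\|V\|\|\chi\| .
\end{equation}

\textit{Step 4: expansion.} A function in the range of $\Pi_\ell$ with Hermite degree $k$ in $y$ is an orthogonal sum of at most $(k+1)^d$ functions $\phi=V(z;S)\chi(T)$ of the same Hermite degree. Here $V$ is harmonic and homogeneous of degree $\ell$ in $z$, and $\chi$ is a product of Laguerre and Hermite polynomials. As $y_0$ is independent of $S$, Step 3 applies conditionally on $S$. The integrand in (\ref{taylor}) equals
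\begin{align*}
&\{V(z+e_z)-V(z)-e_z^\top\nabla V\}\chi(T+\iota)+(e_z^\top\nabla V)\{\chi(T+\iota)-\chi(T)\}\\
&\qquad+V\{\chi(T+\iota)-\chi(T)-\iota^\top\nabla_T\chi\}+V\,\partial_1\chi\,|e_z|^2/\sqrt p .
\end{align*}
In each term, use Cauchy--Schwarz to separate the powers of $e$ and $\iota$ from the rest. Then apply (\ref{moments}), (\ref{iota}) and (\ref{envelope}). Up to the factor $Ce^{C\sqrt k}\|\phi\|$, the four expectations over $\mathcal A$ are at most
\[
\sum_{m=2}^\ell\binom\ell m^{1/2}C^m\omega,\qquad \sqrt\ell\,\epsilon\sqrt{\log n},\qquad o(n^{-1/2}),\qquad \frac\omega{\sqrt p}=o(n^{-1/2}).
\]
The first vanishes for $\ell\le1$, and the second vanishes for $\ell=0$. Since $\sum_k(k+1)^d\rho^{2k}e^{C\sqrt k}\le C$, summing the squares over $k$ and $\chi$ proves the lemma. \hfill$\square$

\subsection{Proof of Theorem \ref{main}}

The bound on $\Gamma_D-\Gamma_\sigma$ follows from (\ref{good1}). The responses are generated from $\mathbb S$ in the same way in both experiments, so we may omit them.

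\textit{Step 1: two Gaussian experiments.} Let $\mathcal O^D$ be the array formed from $n$ copies of $(U^D,S)$, with target $\Gamma_D$. Its hat matrix projects onto the centered span of $\UU^D\Gamma_D$ and $p-d$ independent standard normal columns. Thus $\mathcal O^D$ and $\mathcal O^*$ are the same randomized function of $n$ nondegenerate normal vectors in $\mathbb R^{2d}$, whose covariances are determined by $\Omega_D$ and $\Omega_I$. Given the reference sample, the second moment of the likelihood ratio of $\mathcal O^D$ to $\mathcal O^*$ is therefore at most $\exp(Cn|\Omega_D-\Omega_I|^2)$. Now
\[
\Omega_D-\Omega_I=2\sigma^2\Gamma_\sigma^\top(D-I)\Gamma_\sigma+O(\epsilon^2).
\]
Each entry of the leading term has the form $\sum_jb_jc_{j1}$, with $\sum|b_j|\le C$ and $\sum b_j^2\le C\lambda_n^2$. By F2 and Lemma \ref{scores}(a),
\begin{equation}\label{gauss}
n|\Omega_D-\Omega_I|^2=O_p(\lambda_n^2)+o_p(1).
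\end{equation}

\textit{Step 2: typical rotations.} Put $a_n=n\|\Pi_0(L-1)\|^2+n\|\Pi_0F\|^2$. Lemmas \ref{scores}(a), \ref{first}(b) and \ref{remainder} show that
\begin{equation}\label{an}
a_n=O_p(\log\log n),\qquad\text{and}\qquad a_n=o_p(1)\ \text{ if }\lambda_n\to0,
\end{equation}
because $\mathcal J$ is eventually empty in the second case. Write
\[
\langle L,L\circ O\rangle=1+\|\Pi_0(L-1)\|^2+\{f(O)-E_Of\}+r(O),
\]
where
\[
r(O)=\sum_{\ell\ge1}\big\{\langle\Pi_\ell R,\Pi_\ell(F+R)\circ O\rangle+\langle\Pi_\ell F,\Pi_\ell R\circ O\rangle\big\}.
\]
Let $s_\ell=n\|\Pi_\ell R\|(2\|\Pi_\ell F\|+\|\Pi_\ell R\|)$. We have $\|F\|^2\le Cp\sqrt{\log n}/n$. By Lemmas \ref{first} and \ref{remainder} and A3,
\[
s_1\le C(p\log p)^{1/4}\log^{5/2}n=o(\sqrt p),\qquad s_\ell\le C^\ell p\,\log^{-1/4}n\quad(2\le\ell\le k_0),
\]
and $\sum_{\ell>k_0}s_\ell=o(1)$. Apply Lemma \ref{rotation} to the two terms of degree $\ell$, with $t+2\ell$ in place of $t$. For $0\le t\le c_1p$, with $c_1$ small, we get with probability at least $1-e^{-t}$
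\[
n|r(O)|\le\sum_{\ell=1}^{k_0}s_\ell\Big\{\frac{C(t+2\ell)}p\Big\}^{\ell/2}+o(1)\le\eta_n(1+t),\qquad\eta_n\to0 .
\]
Here the terms with $\ell\ge2$ are bounded by a geometric series. Hence the set $\mathcal G=\{O:n|r(O)|\le\eta_n(1+c_1p)\}$ satisfies $\Pr(\mathcal G^c)\le e^{-c_1p}$ and $E_O(e^{2nr}1_{\mathcal G})\le1+o(1)$. By Lemma \ref{first}(a) and Cauchy--Schwarz,
\begin{equation}\label{typical}
E_O\big(\langle L,L\circ O\rangle^n1_{\mathcal G}\big)\le\{1+o(1)\}e^{a_n}.
\end{equation}

\textit{Step 3: exceptional rotations.} Let $L^\flat=E(e^{-|u|^4}\mathcal L\mid x)$. Integrating over $\xi$, separately for $|u|\le1$ and $|u|>1$, gives
\[
E\big(e^{-|u|^4}\mathcal L-1-\xi^\top u\big)^2\le CE|u|^4\le C\omega^2 .
\]
Thus $L^\flat=EL^\flat+F+R^\flat$, where $0\le EL^\flat\le1$, $ER^\flat=0$ and $\|R^\flat\|\le C\omega$. For every $O$ it follows that
\begin{equation}\label{flat}
0\le\langle L^\flat,L^\flat\circ O\rangle\le1+f(O)+C\omega(\|F\|+\omega)=1+f(O)+o(p/n).
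\end{equation}
The event $\mathcal E=\{\sum_{i=1}^n|u_i|^4\le p/\sqrt{\log n}\}$ depends only on $G_1,\dots,G_n$. By Markov's inequality its probability tends to one. Define
\[
L_n=E\Big(1_{\mathcal E}\prod_{i=1}^n\mathcal L_i\Bigm|x_1,\dots,x_n\Big),\qquad \bar L_n=E_O(L_n\circ O).
\]
Then $L_n\le\prod_iL(x_i)$ and $L_n\le e^{p/\sqrt{\log n}}\prod_iL^\flat(x_i)$. Also $E\bar L_n=\Pr(\mathcal E)\to1$. Use the first bound on $\mathcal G$ and the second on $\mathcal G^c$. By (\ref{typical}), (\ref{flat}), Cauchy--Schwarz and Lemma \ref{first}(a),
\begin{align}
E\bar L_n^2=E_O\langle L_n,L_n\circ O\rangle
&\le\{1+o(1)\}e^{a_n}+e^{o(p)}\big(E_Oe^{2nf}\big)^{1/2}e^{-c_1p/2}\nonumber\\
&\le\{1+o(1)\}e^{a_n}.\label{second}
\end{align}

\textit{Step 4: the positive statements.} The array $\mathcal O$ is invariant under rotations, and $\prod_iL(x_i)-L_n$ is nonnegative with integral $o(1)$. Together with (\ref{trunc}), this shows that, given the reference sample,
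\[
\Pr(\mathcal O\in A)=E\big(\bar L_n1\{\mathcal O^D\in A\}\big)+o(1),
\]
uniformly in $A$. Two applications of Cauchy--Schwarz, with (\ref{gauss}), (\ref{an}) and (\ref{second}), bound the right side by
\[
(\log n)^{O_p(1)}\Pr(\mathcal O^*\in A)^{1/4}+o(1).
\]
Under the hypothesis of (a), this tends to zero in probability, and bounded convergence proves (a). If $\lambda_n\to0$, then (\ref{an}) and (\ref{second}) give $E(\bar L_n-1)^2=o_p(1)$. The total variation distance between $\mathcal O$ and $\mathcal O^D$ is then $o_p(1)$. By Step 1, so is the distance between $\mathcal O^D$ and $\mathcal O^*$. This proves sufficiency in (b).

\textit{Step 5: necessity.} Suppose that $\lambda_n$ does not tend to zero. Along a subsequence, $N/n$ converges, and a fixed column $\theta$ of $\Gamma_\sigma$ has $\sum_j\theta_j^6$ bounded away from zero. Let $W$, $W^D$ and $W^*$ be the corresponding coordinates of
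\[
\Gamma_D^\top(U-a)-S,\qquad\Gamma_D^\top U^D-S,\qquad\Gamma_\sigma^\top U^*-S .
\]
All three have mean zero, and $W^*$ is normal with variance in $[c,C]$. By (\ref{good2}) and (\ref{moments}), $\|(W-W^D)^2\|=o(n^{-1/2})$. Hence
\[
EW^3=3E\{(W^D)^2(W-W^D)\}+o(n^{-1/2}).
\]
We have $E\{(W^D)^2\delta_j\}=\sqrt2\,c_{j2}\Cov(W^D,G_j)^2$ and $\Cov(W^*,G_j)=-\sigma^2\theta_j$. Replacing $D$ by $I$ in the resulting sum costs $O(\epsilon^2)$. Therefore
\[
\sqrt n\,EW^3=3\sqrt2\,\sigma^4\sqrt n\sum_j\theta_j^3c_{j2}+o_p(1).
\]
As $\sum_j|\theta_j|^3\le C$, (\ref{linear}) shows that the right side is, up to $o_p(1)$, a nonzero constant multiple of $N^{-1/2}\sum_i\sum_j\theta_j^3h_3(G'_{ij})$. By F2, the variance of this sum lies between $K^{-1}\sum_j\theta_j^6$ and $C$. By F3 and Lyapunov's theorem, $\sqrt n\,EW^3$ has a nondegenerate normal limit along a further subsequence.

Let $\widehat m$ and $\widehat m^*$ be the third central sample moments of $W$ and $W^*$. They are the same function of $\mathcal O$ and $\mathcal O^*$, respectively. Construct both from the same $(G_i,\xi_i)$. Since $\|W-W^*\|_6\to0$ by (\ref{moments}),
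\[
\sqrt n\,\widehat m=\sqrt n\,\widehat m^*+\sqrt n\,EW^3+o_p(1).
\]
The two leading terms on the right are independent, because the second depends only on the reference sample. Along a subsequence, $\sqrt n\,\widehat m$ and $\sqrt n\,\widehat m^*$ thus have normal limits with different variances. The total variation distance does not tend to zero. \hfill$\square$

\end{document}
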